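\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kb}{\overline{k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lI}{\lambda^{\mathrm{I}}_{m,h}}
\newcommand{\lII}{\lambda^{\mathrm{II}}_{m}}

\title{One Drift Inequality Suffices for\\ Over-Parameterized Asymmetric Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymmetric tensor PCA asks for the factors of a rank-one tensor of order $\kb$, given noisy copies of it. For even $\kb\ge4$, Ding, Lin and Fang showed that a three-phase stochastic gradient method with matrix parameters recovers $d$-dimensional factors in one pass with $\mathcal O(d^2)$ memory. Their analysis treats the phases separately and uses some twenty lemmas. We give a short, self-contained proof for the same algorithm under the same assumptions. One lemma covers all three phases: the alignment of a block never falls far behind a deterministic $\tanh$ curve. The argument also sharpens the error bound for general sub-Gaussian noise from $\widetilde{\mathcal O}(1/(\lambda\sqrt T))$ to $\widetilde{\mathcal O}(d^2/(\lambda^2T))$, where $\lambda$ is the signal-to-noise ratio and $T$ is the length of the last phase. When $\lambda$ is superpolynomial in $T$ we enlarge one logarithm in the last step size, and we show that the original bound can fail there with the original step size.
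\end{abstract}

\section{Introduction}\label{sec:intro}
Tensor PCA \cite{MR} is a basic model in which the number of samples needed for estimation depends on the computational resources available. In its asymmetric version (ATPCA), one observes $N$ independent noisy copies of $\lambda\, v_1^*\otimes\cdots\otimes v_{\kb}^*$ and must estimate the unit vectors $v_n^*\in\R^d$. Dudeja and Hsu \cite{DH} showed that the product of the memory, the number of passes and $\lambda^2N$ must be at least about $d^{\kb}$.

Ding, Lin and Fang \cite{DLF} gave a single-pass algorithm aimed at this trade-off. It represents each pair of consecutive factors by a matrix and trains the matrices in turn by normalized stochastic gradient ascent (SGA). The proof of their main theorem truncates the noise, controls the bias this creates, and expands the alignment to second order. It then excludes three kinds of bad excursions in each of the first two phases. The third phase needs a further stability argument and a bias--variance analysis of the decaying step size.

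In this paper we replace these steps by one estimate. While one matrix is trained, the others are frozen, so the algorithm is maximizing a noisy \emph{linear} function on a sphere. We show that it then carries the alignment from $-b$ to nearly $b$, for any $b\in(0,1)$, under conditions that are sharp enough both for $b$ near $0$ and for $b$ near $1$. The three phases are three choices of $b$.

Our contributions are the following.
\begin{itemize}
\item \textbf{Proof.} We derive the main theorem of \cite{DLF} from a single drift inequality. Beyond elementary facts about the Gaussian and Student distributions, the only probabilistic tools are Markov's inequality and one stopping time. We also cover the two selection steps of the algorithm, which the original proof leaves implicit.
\item \textbf{Guarantee.} We obtain a $1/T$ rate for all sub-Gaussian noise, whereas \cite{DLF} obtains such a rate for noise with i.i.d.\ entries. We also correct the last step size in a regime of very high signal-to-noise ratio (SNR).
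\end{itemize}

\paragraph{Notations.}
We identify matrices and tensors with vectors, so $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm. We write $x_+=\max\{x,0\}$. Logarithms are natural. Unless stated otherwise, $\lesssim$ and $\asymp$ hide factors that depend only on the two constants in Assumption~\ref{ass:snr}. The notation $\widetilde{\mathcal O}$ also hides logarithms and the dependence on $\kb$ and on the failure probability.

\section{Problem Setup}\label{sec:setup}
\subsection{Problem Formulation}
Let $\kb=2k\ge4$ and $2\le d_1\le\dots\le d_{\kb}=d$. The samples are independent copies of
\[
\mathbf T=\lambda\, v_1^*\otimes\cdots\otimes v_{\kb}^*+\mathbf E,\qquad v_n^*\in\mathbb S^{d_n-1},
\]
and the loss is $\mathcal L(v,v^*)=\min\{\|v-v^*\|^2,\|v+v^*\|^2\}$. For each \emph{block} $m\in[k]$, put
\[
V_m=v_{2m-1}^*v_{2m}^{*\top},\qquad D_m=d_{2m-1}d_{2m},\qquad J_m=\begin{pmatrix}I_{d_{2m-1}}&0\end{pmatrix}\in\R^{d_{2m-1}\times d_{2m}}.
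\]

\subsection{Model Assumptions}
Both assumptions are those of \cite{DLF}.
\begin{assumption}[SNR]\label{ass:snr}
There are constants $\lambda_\pm>0$ such that $\lambda_-\le\lambda\le\lambda_+\prod_n d_n^{1/4}$.
\end{assumption}
\begin{assumption}[Noise]\label{ass:noise}
The tensor $\mathbf E$ is sub-Gaussian. Here and below, a random vector $\xi$ is called \emph{sub-Gaussian} if $\E e^{\ip a\xi}\le e^{\|a\|^2/2}$ for every $a$.
\end{assumption}

\section{Algorithm}\label{sec:alg}
We recall the algorithm MPSNSGA of \cite[Section~3]{DLF}.

\subsection{Sequential Normalized SGA}
The state consists of unit-norm matrices $U_1,\dots,U_k$, with \emph{alignments} $\alpha_m=\ip{U_m}{V_m}$. A \emph{visit} to block $m$ freezes the other blocks and takes a prescribed number of steps. Each step draws a fresh sample $\mathbf T$, computes the gradient $Y$ of the linear reward
\[
W\mapsto\ip{U_1\otimes\cdots\otimes U_{m-1}\otimes W\otimes U_{m+1}\otimes\cdots\otimes U_k}{\mathbf T},
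\]
and replaces $U=U_m$ by
\begin{equation}\label{eq:update}
U^+=\frac{(1+\eta\ip UY)U+\eta Y}{\|(1+\eta\ip UY)U+\eta Y\|}.
\end{equation}
If the numerator vanishes, we keep $U$. In \cite{DLF} the matrix is normalized only at the end of a visit. The result is the same, because their update is positively homogeneous.

\subsection{Initialization and the Three Phases}
Draw independent uniform vectors $u_n\in\mathbb S^{d_n-1}$. Start one \emph{run} for each of the $2^{\kb}$ choices of signs in
\begin{equation}\label{eq:init}
W_m^{(0)}=\pm\tfrac12d_{2m-1}^{-1/2}J_m\pm\tfrac12u_{2m-1}u_{2m}^\top,\qquad U_m=W_m^{(0)}/\|W_m^{(0)}\|,\qquad m\in[k].
\end{equation}
Blocks are always taken in the order $m=k,\dots,1$.
\begin{enumerate}
\item \textbf{Phase I.} For $h=1,\dots,h^*$, each run visits each block $m$ for $T_{m,h}^{(1)}$ steps of size $\eta_{m,h}^{(1)}$.
\item \textbf{Phase II.} Each run visits each block $m$ for $T_m^{(2)}$ steps of size $\eta_m^{(2)}$.
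\item \textbf{Selection.} Score each run by the average of $\ip{U_1\otimes\cdots\otimes U_k}{\mathbf T}$ over $N_0$ fresh samples. Keep a run with the highest score.
\item \textbf{Phase III.} For each block $m$, make two visits from the current $U_m$, one using $Y$ and one using $-Y$. Each has $T=T^{(3)}$ steps, of sizes $\eta^{(3)}2^{-\lfloor t/\widehat T\rfloor}$ for $0\le t<T$, where $\widehat T=\lfloor T/\log T\rfloor$. Replace $U_m$ by whichever endpoint is closer to it, and go to the next block.
\item \textbf{Estimator.} Return a leading pair $(\widehat v_{2m-1},\widehat v_{2m})$ of singular vectors of each $U_m$.
\end{enumerate}
The sample size is $N=2^{\kb}\big(N_0+\sum_{m,h}T_{m,h}^{(1)}+\sum_mT_m^{(2)}\big)+2kT^{(3)}$.

\section{Main Results}\label{sec:main}
\subsection{Effective Signal Strength Quantities}
Fix $\delta\in(0,1/2)$. Let $t_n$ be the $(1+\delta/\kb)/2$-quantile of Student's distribution with $d_n-1$ degrees of freedom. Following \cite{DLF}, set
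\begin{gather*}
\mathsf c_0=\min_n\frac{t_n^2}{(1+t_n/\sqrt{d_n})^2},\qquad
\gamma_m=\frac{|\ip{J_m}{V_m}|}{D_m^{1/4}}+\frac{\mathsf c_0}{D_m^{1/2}},\\
h^*=\Big\lceil\log4+\frac{\max_m\log\gamma_m^{-1}}{k-1}\Big\rceil,\qquad
\zeta_m=\big(4\gamma_m^{-1/(k-1)}\big)^{1/h^*}.
\end{gather*}
We take the correlation $\ip{J_m}{V_m}$ in absolute value, as \cite{DLF} does when deriving its corollaries. Theorem~\ref{thm:main} and its proof are unchanged if $\gamma_m$ is lowered to any value that is at least $\mathsf c_0D_m^{-1/2}$. For $0\le h\le h^*$, write
\[
\rho_{m,h}=\zeta_m^h\gamma_m,\qquad a_{m,h}=\tfrac14\min\{1,\rho_{m,h}\}.
\]

The \emph{reference run} is one in which both terms of $W_m^{(0)}$ have nonnegative inner product with $V_m$, for every $m$. The \emph{effective SNRs} $\lI$ and $\lII$ are the values of $\lambda\prod_{i\ne m}|\alpha_i|$ in this run at the start of the corresponding visit. If one of them vanishes, we count the algorithm as having failed.

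\subsection{Signal Recovery Guarantees}
\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that Assumptions~\ref{ass:snr} and~\ref{ass:noise} hold, and let $C$ be sufficiently large in terms of $\lambda_\pm$. Write $T=T^{(3)}$ and
\[
\mathsf c_2=C\kb\log(\kb d/\delta),\qquad L=\log(\kb dT/\delta),\qquad \ell=\log\big((1+\lambda^2)T\big).
\]
Take positive step sizes, each fixed before its visit starts, with
\begin{equation}\label{eq:steps}
\begin{gathered}
\eta_{m,h}^{(1)}\le\frac1{\mathsf c_2}\min\Big\{\frac{\lI}{\rho_{m,h}D_m},\ \frac{\rho_{m,h-1}}{\lI+1},\ \rho_{m,h}\lI\Big\},\\
\eta_m^{(2)}\le\frac1{\mathsf c_2}\min\Big\{\frac{\lII}{\kb D_m},\ \frac1{\lII+1}\Big\},\qquad
\eta^{(3)}=\frac{512\,\ell\log T}{\lambda T}.
\end{gathered}
\end{equation}
Take $N_0\ge128\lambda^{-2}\log(6\cdot2^{\kb}/\delta)$ and
\begin{equation}\label{eq:lengths}
T_{m,h}^{(1)}=\Bigg\lceil\frac{64\rho_{m,h}}{\eta_{m,h}^{(1)}\lI}\Bigg\rceil,\qquad
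T_m^{(2)}=\Bigg\lceil\frac{32\log(3\kb)}{\eta_m^{(2)}\lII}\Bigg\rceil,\qquad
T\ge C\max\Big\{\kb,\frac{(\kb D_k)^2}{\lambda^2}\Big\}L^4.
\end{equation}
Then, with probability at least $1-2\delta$,
\begin{equation}\label{eq:error}
\max_{n\in[\kb]}\mathcal L(\widehat v_n,v_n^*)\lesssim\frac{(D_k+L)\,\ell\log T}{\lambda^2T}\lesssim\frac{\log T}{\lambda\sqrt T},
\end{equation}
and, for all $m$ and $h$,
\begin{equation}\label{eq:snr}
\lI\ge\lambda\prod_{i\ne m}a_{i,h-1},\qquad \lII\ge\lambda(1-1/\kb)^{k-m}\prod_{i<m}a_{i,h^*}.
\end{equation}
\end{theorem}

\paragraph{Comparison with the Original Statement.}
The Main Theorem in \cite[Section~4.2]{DLF} has the same $N$, $h^*$, threshold on $T$ and success probability. Its error bound is the right side of \eqref{eq:error} multiplied by $\sqrt{\kb/\delta}$. That paper treats $\kb$ and $\delta$ as constants, and we have written out three constants that depend on them: the size of $N_0$, the factor $\log(3\kb)$, and the third entry in the bound on $\eta^{(1)}_{m,h}$, which is at least $\mathsf c_0^2$ times the first entry.

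The one change of substance concerns the last step size, which in \cite{DLF} is $\eta^{(3)}\asymp\log^2T/(\lambda T)$. Ours has this order whenever $\lambda\le T^{\mathcal O(1)}$, since then $\ell\asymp\log T$. The threshold on $T$ makes this automatic if $\lambda\lesssim D_k^{1-c}$ for a fixed $c>0$, so in particular if $\lambda\asymp1$ or $\kb\le6$. For any other $\lambda$ it can be arranged by taking $T\ge\lambda$. Thus hyper-parameters of the form asserted in \cite{DLF} always exist. If $T$ is instead held at its threshold and $\lambda$ is superpolynomial in $T$, the original bound can fail with the original step size (Proposition~\ref{prop:counter}). With our step size it holds there too.

\paragraph{Weak and Strong Correlation.}
Fix $\kb$ and $\delta$, let all $d_n=d$ and all $\gamma_m=\gamma$, and take the largest steps in \eqref{eq:steps}. By \eqref{eq:snr}, $\lI$ and $\lII$ are at least of order $\lambda\rho_{m,h}^{k-1}$ and $\lambda\gamma^{k-2}$. Hence the first two phases use $\widetilde{\mathcal O}(1+d^2\gamma^{4-\kb}/\lambda^2)$ samples. The choice $\gamma=\mathsf c_0/d$ is always allowed and gives the exponent $\kb-2$ of \cite{DLF}. If the paired factors have correlation of constant order, one may take $\gamma\asymp d^{-1/2}$, which gives the exponent $\kb/2$.

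\section{Proof Sketch}\label{sec:sketch}
During a visit, $Y=\mu V_m+\xi$ with $\mu$ constant. Without noise and with small steps, the alignment follows $\dot\alpha=\mu(1-\alpha^2)$, whose solutions are $\tanh$ curves. We take a slower such curve $\beta_t$ from $-b$ to $b$ and bound the lag $(\beta_t-\alpha_t)_+$.

Two observations make one bound work at every scale. First, a step is a tangent move followed by division by a number that is at least one. This division cannot increase a positive lag, so no expansion of the quotient is needed. Second, the variance proxy of the noise in the alignment has the same factor $1-\alpha^2$ as the drift. Consequently, with $\theta\asymp\mu/\eta$, the potential $e^{\theta(\beta_t-\alpha_t)_+}$ gains at most $1$ per step in expectation, near the equator and near both poles alike. This is Lemma~\ref{lem:cross}.

\paragraph{Phase I: Weak Alignment.} Take $b=2a_{m,h}$.

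\paragraph{Phase II: Strong Alignment.} Take $b=1-1/(3k)$.

\paragraph{Phase III: Estimation.} Take $1-b$ of the order of the final error. The lemma involves only the maximum and the sum of the step sizes, so the decay needs no separate analysis.

\appendix
\section{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lemmas} states the two lemmas we need. Sections~\ref{sec:early} and~\ref{sec:late} apply them to the three phases, Section~\ref{sec:final} concludes the proof of Theorem~\ref{thm:main}, and Section~\ref{sec:proofs} proves the lemmas. Section~\ref{sec:counter} contains the counterexample and is not used elsewhere.

\section{Related Work}\label{sec:related}
\paragraph{Tensor PCA.}
The algorithm, the form of its schedule and the alignment targets of the first two phases are due to \cite{DLF}, which contains the only earlier proof that we know. That work builds on the matrix-parameterized method of Ding, Gu, Liu and Fang \cite{DGLF} for symmetric tensors. The use of Student quantiles in Lemma~\ref{lem:init} comes from these two papers.

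\paragraph{Stochastic Gradient Methods.}
Comparing the correlation of online SGD on a sphere with its population dynamics is the approach of Ben Arous, Gheissari and Jagannath \cite{BGJ}. Noise whose variance shrinks with the error is exploited in high-probability analyses of strongly convex SGD \cite{RSS,HLPR}. General frameworks for such recursions appear in \cite{CSWY,PRS}.

\paragraph{Exponential Moments.}
Bounding hitting times through the drift of an exponential potential is a classical method; see Hajek \cite{Hajek}. The Gaussian linearization in \eqref{eq:mgf} is the one used by Hsu, Kakade and Zhang \cite{HKZ}. What we add is the pathwise inequality \eqref{eq:path} and a potential that serves all three phases. Every estimate we need is proved below.

\section{Supplementary Setup and Technical Lemmas}\label{sec:lemmas}
Condition on the past at the start of a visit to block $m$. The gradients in that visit are independent copies of
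\begin{equation}\label{eq:linear}
Y=\mu V_m+\xi,\qquad \mu=\lambda\prod_{i\ne m}\alpha_i,
\end{equation}
where $\ip W\xi=\ip{U_1\otimes\cdots\otimes W\otimes\cdots\otimes U_k}{\mathbf E}$. This tensor product has norm $\|W\|$, so $\xi$ is sub-Gaussian, and so is $-\xi$. The next lemma therefore describes every visit.

\begin{lemma}[Crossing]\label{lem:cross}
Let $V,U^{(0)}\in\R^D$ be unit vectors and let $\mu>0$. Perform $n$ steps of \eqref{eq:update} from $U^{(0)}$, with deterministic step sizes $0<\eta_t\le\eta$ and gradients $Y_t=\mu V+\xi_t$, where the $\xi_t$ are independent and sub-Gaussian. Let $b\in(0,1)$ and $0<\epsilon\le(1-b)/2$. Suppose that
\begin{equation}\label{eq:cond}
\ip{U^{(0)}}V\ge-b,\qquad
\eta\le10^{-4}\min\Big\{\frac1\mu,\ \frac{\mu(1-b)}{1+bD}\Big\},\qquad
\mu\sum_{t<n}\eta_t\ge32\log\frac{1+b}{1-b}.
\end{equation}
Then
\[
\PP\big(\ip{U^{(n)}}V<b-\epsilon\big)\le(n+1)\exp\Big(-\frac{\mu\epsilon}{8\eta}\Big).
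\]
\end{lemma}

\begin{lemma}[Initialization]\label{lem:init}
We have $\delta^2/(4\kb^2d)\le\gamma_m\le2$. With probability at least $1-\delta$, the reference run starts with $\alpha_m\ge\gamma_m/2$ for every $m$.
\end{lemma}

\section{Proof of Phases I and II}\label{sec:early}
\begin{proposition}\label{prop:early}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-5\delta/3$, the bounds \eqref{eq:snr} hold and the selected run satisfies $\prod_m\alpha_m\ge1/4$.
\end{proposition}

\begin{proof}
Since $\gamma_m\le2$, we have $\zeta_m\ge1$ and $\rho_{m,h}\le4\gamma_m^{1-1/(k-1)}\le8$. Call a visit of the reference run \emph{successful} if it ends with $\alpha_m\ge a_{m,h}$ (in cycle $h$ of Phase~I) or with $\alpha_m\ge1-1/\kb$ (in Phase~II).

Consider a visit with step size $\eta$ and length $n$. Condition on a past in which the event of Lemma~\ref{lem:init} holds and all earlier visits were successful. Then all alignments are positive, so the first condition in \eqref{eq:cond} holds and $\mu$ in \eqref{eq:linear} equals the effective SNR. Moreover, $\mu$ obeys \eqref{eq:snr}, and so by Lemma~\ref{lem:init}
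\[
\mu\ge\mu_0:=\lambda\big(\delta/(4\kb d)\big)^{\kb}.
\]
By \eqref{eq:steps}, $\eta\mu\le8/\mathsf c_2$ in both phases. We choose $b$, $\epsilon$ and an auxiliary number $u$ as follows.

\emph{Phase I.} Let $\rho=\rho_{m,h}$, $\epsilon=a_{m,h}$, $b=2\epsilon\le1/2$ and $u=\mu\rho/\eta$. Then $\rho/32\le\epsilon\le\rho/4$, and
\[
\eta\,\frac{1+bD_m}{1-b}\le\eta(2+\rho D_m)\le\frac{17\mu}{\mathsf c_2},\qquad
32\log\frac{1+b}{1-b}\le128b\le64\rho\le\mu n\eta.
\]

\emph{Phase II.} Let $\epsilon=1/(6k)$, $b=1-2\epsilon$ and $u=\mu/(\kb\eta)$. Then
\[
\eta\,\frac{1+bD_m}{1-b}\le3\kb D_m\eta\le\frac{3\mu}{\mathsf c_2},\qquad
32\log\frac{1+b}{1-b}\le32\log(3\kb)\le\mu n\eta.
\]

In both cases \eqref{eq:cond} holds for large $C$, and $b-\epsilon$ is the level required for success. Also $u\ge\mathsf c_2$, $\mu\epsilon/(8\eta)\ge u/256$ and $n\le1+32\kb^2u/\mu_0^2$. By Lemma~\ref{lem:cross}, the visit fails with probability at most
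\[
\big(2+32\kb^2u/\mu_0^2\big)e^{-u/256}\lesssim\kb^2(1+\mu_0^{-2})\,e^{-\mathsf c_2/512}.
\]
Both $\log(1+\mu_0^{-2})$ and $h^*$ are $\lesssim\kb\log(\kb d/\delta)$, so this probability is at most $\delta/(3k(h^*+1))$ for large $C$. There are $k(h^*+1)$ visits. Hence, with probability at least $1-4\delta/3$, all are successful, \eqref{eq:snr} holds, and the reference run ends with $\prod_m\alpha_m\ge(1-1/(2k))^k\ge1/2$.

\emph{Selection.} Given the endpoints of all runs, the score of a run is $\lambda\prod_m\alpha_m$ plus an average of $N_0$ independent sub-Gaussian scalars. All these averages are at most $\lambda/8$ in absolute value, except with probability $2^{\kb+1}e^{-N_0\lambda^2/128}\le\delta/3$. The selected run then has $\prod_m\alpha_m\ge1/2-2/8=1/4$.
\end{proof}

\begin{remark}
The schedule can be made non-random. Replace the effective SNRs by $\lambda$ in the denominators of \eqref{eq:steps}, and by their lower bounds \eqref{eq:snr} elsewhere in \eqref{eq:steps} and \eqref{eq:lengths}. Every inequality above still holds, because those lower bounds lie between $\mu_0$ and $\mu$.
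\end{remark}

\section{Proof of Phase III}\label{sec:late}
Write $\eta=\eta^{(3)}$ and $\epsilon=4\cdot10^4\,\eta(D_k+L)/\lambda$.

\begin{proposition}\label{prop:late}
Suppose that $T\ge3$, $\eta\lambda\le10^{-4}$ and $27\epsilon\le1/\kb$. If Phase~III starts with $\prod_m|\alpha_m|\ge1/4$, then with probability at least $1-\delta/3$ it ends with $|\alpha_m|\ge1-27\epsilon$ for every $m$.
\end{proposition}

\begin{proof}
Consider block $m$, and condition on a past in which the blocks already processed satisfy the conclusion. Then $\lambda\ge|\mu|\ge\frac\lambda4(1-1/\kb)^k\ge\lambda/8$. Let $U$ be the starting point, and choose $V=\pm V_m$ with $\ip UV\ge0$. One of the two visits has mean gradient $|\mu|V$; call its endpoint $U'$. The other has mean gradient $-|\mu|V$; call its endpoint $U''$.

We apply Lemma~\ref{lem:cross} with $|\mu|$ in place of $\mu$ and $b=1-2\epsilon$. The second condition in \eqref{eq:cond} follows from $\eta\lambda\le10^{-4}$ and the definition of $\epsilon$. The third holds because $\epsilon\ge1/(\lambda^2T)$ gives
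\[
|\mu|\sum_{t<T}\eta_t\ge\frac\lambda8\cdot\frac{\eta T}{2\log T}=32\ell\ge32\log\frac1\epsilon\ge32\log\frac{1+b}{1-b}.
\]
Each application fails with probability at most $(T+1)e^{-625L}\le\delta/(6k)$. Outside these failures, $\ip{U'}V\ge1-3\epsilon$, and one of two cases occurs.
\begin{itemize}
\item If $\ip UV\le b$, the lemma also applies to the second visit, with target $-V$. Thus $\ip{U''}{-V}\ge1-3\epsilon$, and either endpoint satisfies the conclusion.
\item If $\ip UV>b$, both $U$ and $U'$ are within $\sqrt{6\epsilon}$ of $V$. The chosen endpoint $\widehat U$ is at least as close to $U$ as $U'$ is. Hence $\|\widehat U-V\|\le\|U'-U\|+\|U-V\|\le3\sqrt{6\epsilon}$, that is, $\ip{\widehat U}V\ge1-27\epsilon$.
\end{itemize}
A union bound over at most $2k$ applications finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:final}
Assumption~\ref{ass:snr} gives $\ell\lesssim\kb L$. By \eqref{eq:lengths}, $T\ge C\kb L^4$ and $\lambda\sqrt T\ge\sqrt C\,\kb D_kL^2$. Therefore $\eta^{(3)}\lambda\lesssim1/C$, and
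\[
\epsilon\asymp\frac{(D_k+L)\,\ell\log T}{\lambda^2T}
\lesssim\frac{\kb D_kL^2}{\lambda\sqrt T}\cdot\frac{\log T}{\lambda\sqrt T}
\le\frac1{\sqrt C}\cdot\frac{\log T}{\lambda\sqrt T}\le\frac1{C\kb}.
\]
For large $C$, Propositions~\ref{prop:early} and~\ref{prop:late} both apply. So with probability at least $1-2\delta$, \eqref{eq:snr} holds and every block ends with $|\alpha_m|\ge1-27\epsilon$.

Let $A=U_mU_m^\top$, $v=v_{2m-1}^*$ and $\widehat v=\widehat v_{2m-1}$. Then $A\succeq0$, $\tr A=1$ and $\ip v{Av}\ge\alpha_m^2$. Every eigenvalue of $A$ after the largest is thus at most $1-\alpha_m^2$, which gives $\alpha_m^2\le\ip v{Av}\le\ip v{\widehat v}^2+1-\alpha_m^2$. Consequently
\[
\mathcal L(\widehat v,v)=2(1-|\ip v{\widehat v}|)\le2(1-\ip v{\widehat v}^2)\le4(1-\alpha_m^2)\le216\epsilon.
\]
The same argument with $U_m^\top U_m$ bounds the loss of $\widehat v_{2m}$. This proves \eqref{eq:error}.\qed

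\section{Proof of Technical Lemmas}\label{sec:proofs}
\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Set $\theta=\mu/(8\eta)$. In Steps 1 and 2 we condition on $U=U^{(t)}$ and drop the index $t$ from $Y$ and $\xi$.

\medskip\noindent\textbf{Step 1: a pathwise inequality.}
Let $\alpha=\ip UV$, $\alpha^+=\ip{U^+}V$, $p=V-\alpha U$ and $q=\|p\|^2=1-\alpha^2$. Define
\[
w=\ip\xi U,\qquad g=Y-\ip YUU=\mu p+(\xi-wU),\qquad z=\ip gV=\mu q+\ip\xi p,
\]
and $\kappa=\eta_t/(1+2\eta_t\mu\alpha)\in[\eta_t/2,2\eta_t]$. The numerator in \eqref{eq:update} is a positive multiple of $(1+2\kappa w)U+\kappa g$. We claim that for every $\beta\le b$ and every value of $\xi$,
\begin{equation}\label{eq:path}
\beta-\alpha^+\le X_+,\qquad\text{where}\quad X=\beta-\alpha-\kappa z+\kappa^2\big(2b\|g\|^2+4|wz|+32w^2\big).
\end{equation}
If $|\kappa w|>1/4$, then $4\kappa^2|wz|\ge\kappa z$ and $32\kappa^2w^2\ge2\ge\alpha-\alpha^+$, which proves the claim. Otherwise $U^+=Z/\|Z\|$, where $Z=U+\kappa'g$ and $\kappa'=\kappa/(1+2\kappa w)$. Here $0<\kappa'\le2\kappa$ and $|\kappa'-\kappa|\le4\kappa^2|w|$. As $g\perp U$, we have $1\le\|Z\|\le1+2\kappa^2\|g\|^2$. Hence
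\[
\|Z\|(\beta-\alpha^+)=\beta+\beta(\|Z\|-1)-\alpha-\kappa'z\le X,
\]
and dividing by $\|Z\|\ge1$ gives \eqref{eq:path}.

\medskip\noindent\textbf{Step 2: the drift inequality.}
For a vector $a$ and a symmetric matrix $0\preceq B\preceq I/8$,
\begin{equation}\label{eq:mgf}
\E e^{\ip a\xi+\ip\xi{B\xi}}\le e^{\|a\|^2+4\tr B}.
\end{equation}
To see this, let $G$ be a standard Gaussian vector independent of $\xi$. The left side equals
\[
\E e^{\ip{a+(2B)^{1/2}G}{\xi}}\le\E e^{\|a+(2B)^{1/2}G\|^2/2}\le e^{\|a\|^2}\,\E e^{2\ip G{BG}}=e^{\|a\|^2}\det(I-4B)^{-1/2},
\]
and $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$.

Now $\|g\|^2\le2\mu^2q+2\|\xi\|^2$ and $4|wz|\le2w^2+2z^2\le2w^2+4\mu^2q+4\ip\xi p^2$. Therefore
\[
X\le\beta-\alpha-\kappa\mu q(1-8\kappa\mu)-\kappa\ip\xi p+\kappa^2\ip\xi{Q\xi},\qquad Q=4bI+4pp^\top+34UU^\top.
\]
We have $Q\preceq42I$, $\tr Q\le38(1+bD)$, $\theta\kappa\le\mu/4$ and $\kappa\mu\le2\cdot10^{-4}$. So \eqref{eq:mgf} applies with $a=-\theta\kappa p$ and $B=\theta\kappa^2Q$, and yields
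\begin{align}
\theta^{-1}\log\E e^{\theta X}
&\le\beta-\alpha-\kappa\mu q(1-8\kappa\mu)+\theta\kappa^2q+152\kappa^2(1+bD)\notag\\
&\le\beta-\alpha-\frac{\eta_t\mu}4(1-\alpha^2)+\frac{\eta_t\mu}{16}(1-b).\label{eq:drift}
\end{align}
In the last line, the terms containing $q$ add up to at most $-\kappa\mu q/2$, and we used $152\kappa^2(1+bD)\le608\cdot10^{-4}\eta_t\mu(1-b)$ from \eqref{eq:cond}.

\medskip\noindent\textbf{Step 3: following a $\tanh$ curve.}
Define
\[
\beta_t=\min\Big\{b,\ \tanh\Big(-\operatorname{artanh}b+\frac\mu{32}\sum_{j<t}\eta_j\Big)\Big\}.
\]
Then $\beta_0=-b$, and $\beta_n=b$ by \eqref{eq:cond}. For $0\le s\le1/2$,
\[
\tanh(y+s)-\tanh y=\frac{(1-\tanh^2y)\tanh s}{1+\tanh y\tanh s}\le2s(1-\tanh^2y),
\]
so $\beta_{t+1}-\beta_t\le\frac{\eta_t\mu}{16}(1-\beta_t^2)$.

Let $x_t=\beta_t-\ip{U^{(t)}}V$ and $M_t=e^{\theta(x_t)_+}$, so that $M_0=1$. Let $\tau$ be the first $t$ with $x_t>\epsilon$. If $t<\tau$, then $x_t\le(1-b)/2\le(1+\beta_t)/2$, so $\alpha=\beta_t-x_t$ satisfies
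\[
1-\alpha^2=(1+\alpha)(1-\alpha)\ge\frac{1+\beta_t}2\,(1-\beta_t+x_t).
\]
Apply \eqref{eq:drift} with $\beta=\beta_{t+1}$ and use $1-b\le1-\beta_t^2$. The multiples of $1-\beta_t^2$ cancel, since $\frac1{16}-\frac18+\frac1{16}=0$. What remains is
\[
\theta^{-1}\log\E e^{\theta X}\le\Big(1-\frac{\eta_t\mu}8(1+\beta_t)\Big)x_t\le(x_t)_+.
\]
By \eqref{eq:path}, $M_{t+1}\le1+e^{\theta X}$. Hence $\E[M_{t+1}\mid\xi_0,\dots,\xi_{t-1}]\le M_t+1$ on $\{t<\tau\}$, and summing gives $\E M_{\min\{n,\tau\}}\le n+1$. Markov's inequality yields $\PP(\tau\le n)\le(n+1)e^{-\theta\epsilon}$. On the complementary event, $\ip{U^{(n)}}V\ge b-\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Every Student density is at most $1/\sqrt{2\pi}<1/2$, so $t_n\ge\delta/\kb$. The function $t\mapsto t/(1+t/\sqrt{d_n})$ is increasing and bounded by $\sqrt{d_n}$. Thus $(\delta/(2\kb))^2\le\mathsf c_0\le d_1$, which gives the bounds on $\gamma_m$.

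Let $y=\ip{u_n}{v_n^*}$. Then $\sqrt{d_n-1}\,y/\sqrt{1-y^2}$ has Student's distribution with $d_n-1$ degrees of freedom. So, with probability $1-\delta/\kb$, we have $y^2\ge t_n^2/(d_n-1+t_n^2)\ge\mathsf c_0/d_n$. With probability at least $1-\delta$ this holds for all $n$. In the reference run we then have
\[
2\ip{W_m^{(0)}}{V_m}\ge d_{2m-1}^{-1/2}|\ip{J_m}{V_m}|+\mathsf c_0D_m^{-1/2}\ge\gamma_m.
\]
Since $\|W_m^{(0)}\|\le1$, the lemma follows.
\end{proof}

\section{The Original Step Size at Very High SNR}\label{sec:counter}
The error estimate in \cite[Appendix~H]{DLF} contains a term of size $T^{-\Theta(1)}$ from the initial error of Phase~III. This term does not decrease with $\lambda$. The following example, which meets both assumptions and the threshold on $T$, shows that it cannot always be absorbed.

\begin{proposition}\label{prop:counter}
Let $\kb=8$, $d_n=d$, $v_n^*=v$, $\lambda=d^2$ and $\mathbf E=0$, and fix $\delta$. Use the schedule \eqref{eq:steps}--\eqref{eq:lengths} in Phases~I and~II, with any constants independent of $d$. Take $T\asymp\log^4d$ and $\eta^{(3)}\asymp\log^2T/(\lambda T)$. With probability tending to one as $d\to\infty$,
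\[
\max_n\mathcal L(\widehat v_n,v)\ge d^{-1-o(1)},\qquad\text{whereas}\qquad \frac{\log T}{\lambda\sqrt T}\le d^{-2}.
\]
\end{proposition}

\begin{proof}
With probability tending to one, all $|\ip{u_n}v|$ and $|\ip{u_{2m-1}}{u_{2m}}|$ equal $d^{-1/2+o(1)}$. Changing the relative sign in \eqref{eq:init} then changes $|\ip{W_m^{(0)}}{V_m}|$ by a relative amount $d^{-1/2+o(1)}$, and $\|W_m^{(0)}\|$ by only $d^{-1+o(1)}$. So the reference run starts with the largest $|\alpha_m|$ in every block.

Write $\alpha_m=\sin\phi$ with $|\phi|\le\pi/2$, and let $s=\eta\mu$. A step maps $\phi$ to $\phi+\arctan\frac{s\cos\phi}{1+2s\sin\phi}$. For $|s|\le1/10$, this map increases in both $\phi$ and $s$ and is odd in $(\phi,s)$. In the reference run, $0<s\lesssim1/\mathsf c_2=o(1)$. By induction, that run has the largest $|\alpha_m|$ and $|s|$ throughout Phases~I and~II. By \eqref{eq:lengths}, every run therefore has $\sum|s|=\mathcal O(1+\sum_{m,h}\rho_{m,h})=\mathcal O(1)$ in these phases. In Phase~III, $|s|=o(1)$ and $\sum|s|=\mathcal O(\log^2T)=o(\log d)$.

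Each step has the form $U^+=cU+c'vv^\top$ with $c\ge(1-|s|)/(1+2|s|)\ge e^{-4|s|}$. The final first block is thus $U_1=cW_1^{(0)}+c'vv^\top$ for some $c\ge d^{-o(1)}$. With $P=I-vv^\top$,
\[
\|PU_1v\|=\tfrac c2\,|\ip{u_2}v|\,\|Pu_1\|\ge d^{-1/2-o(1)}.
\]
Let $r^2=\max_n\mathcal L(\widehat v_n,v)$. Since $U_1\widehat v_2$ is a multiple of $\widehat v_1$ of norm at most one, $\|PU_1v\|\le\|P\widehat v_1\|+r\le2r$. The two bounds give the claim.
\end{proof}

\end{document}
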